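# A Short Proof of Gradient-Variation and Small-Loss Regret Bounds for Decentralized Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper (Anonymous, 2027) proves that the decentralized algorithm DOFTRL-GT adapts to both the gradient variation $V_T$ and the comparator loss $F_T$, for convex and for strongly convex losses. We give a short, self-contained proof of these guarantees, with the same algorithm, parameters and assumptions. We solve the two tracking recursions in closed form, and we control movement and disagreement together through the diameter of the decisions played in two consecutive blocks. The result is one regret inequality with a free threshold, from which each guarantee follows by choosing the threshold. For strongly convex losses, the proof also reduces the additive condition-number term from $L/\alpha$ to $\log(1+L/\alpha)$.

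## 1 Introduction

In decentralized online convex optimization (D-OCO), $N$ agents see only their own losses and exchange messages along the edges of a graph, yet each is judged on the sum of all losses. For a network with spectral gap $\rho$, Wan et al. (2024; 2025) determined the worst-case regret up to logarithmic factors. It is $N\rho^{-1/4}\sqrt T$ for convex losses and $N\rho^{-1/2}\log T$ for strongly convex losses.

Anonymous (2027), called the *source paper* below, improved these rates on benign sequences of smooth losses. Up to additive terms that do not grow with $T$, its two main theorems give the bounds
$$\widetilde{\mathcal O}\big(N\min\{\rho^{-3/4}\sqrt{V_T},\,\rho^{-1/4}\sqrt{F_T}\}\big)\quad\text{and}\quad\widetilde{\mathcal O}\big(N\rho^{-1/2}\log(2+\min\{V_T,F_T\})\big).$$

The proof takes eleven lemmas. It bounds two tracking errors, a prediction error and the disagreement between agents by an empirical gradient variation. That variation depends in turn on the agents' movement and disagreement. This circular dependence is resolved four times, once for each loss class and each of $V_T$ and $F_T$. We therefore ask:

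> *Can a single elementary argument give all four guarantees?*

**Contributions.** We give such an argument. It has three ingredients, and Table 1 shows what they replace.

- **A closed form for the trackers.** Each agent plays a perturbed regularized leader. The perturbation is an explicit convolution of gradient differences, so neither tracker needs its own error analysis.
- **One diameter for movement and disagreement.** The regret bound contains a negative multiple of the squared diameter of all decisions in two consecutive blocks. Every use of smoothness to move between these decisions is charged to this term, block by block. We never have to solve for the empirical variation.
- **One threshold for both loss classes.** Blocks with little regularization are bounded trivially, and all other blocks are treated alike. The strongly convex case then needs no lemmas of its own.

| | Source paper | This paper |
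|---|---|---|
| Gossip contraction | Lemma 1 (cited) | Lemma 1 (proved) |
| Tracking errors | Lemmas 5, 6, 9 | one identity (Lemma 2) |
| Regret decomposition and disagreement | Lemmas 2, 3, 4, 6, 9 | Lemma 3 |
| Passing to $V_T$ and $F_T$ | Lemmas 7, 8, 10, 11 | one shared cancellation (Theorem 3) |
| Inequalities solved with the unknown on both sides | 5 | 1 |
| Results imported from other papers | 5 | 0 |
| Condition-number term in Theorem 2 | $L/\alpha$ | $\log(1+L/\alpha)$ |

*Table 1: The two proofs of Theorems 1 and 2.*

The source paper's lower bounds, applications and doubling trick are separate results, which we do not revisit.

### 1.1 Related Works

**Decentralized online optimization.** Wan et al. (2024; 2025) introduced blocked updates with the accelerated gossip of Liu & Morse (2011). Accelerated gossip has since been used for exp-concave losses as well (Qiu et al., 2026). Our Lemma 1 is a variant of the contraction bound of Ye et al. (2023), proved with the classical Cassini identity for two-term recurrences. The trackers are a form of dynamic average consensus (Zhu & Martínez, 2010), and expanding consensus errors in powers of the mixing matrix is standard (Duchi et al., 2012).

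The source paper contains the only earlier proof of Theorems 1 and 2 that we know of. Besides the algorithm and the statements, we take from it the use of block-gradient differences, the linearization (10), and the counting argument behind (14). We prove all of these steps below.

**Optimistic and problem-dependent online learning.** We use the usual telescoping argument for optimistic follow-the-regularized-leader (Rakhlin & Sridharan, 2013; Orabona, 2019), and treat delay as prediction error as in Flaspohler et al. (2021). Cancelling movement against a negative term goes back to Chiang et al. (2012); see also Syrgkanis et al. (2015). The self-bounding argument for small losses is from Srebro et al. (2010). Separating early from late rounds is familiar from centralized analyses of strongly convex losses (Zhang et al., 2022; Sachs et al., 2022; Chen et al., 2024).

Two other simplifications are known in the centralized setting, but neither applies directly. Yu & Zhao (2026) add a movement penalty to the losses, which changes the algorithm. Yan et al. (2024) bound gradient differences by Bregman divergences, which can fail when convexity is assumed only on the decision set. For example, $1+\sin x^{(1)}\sin x^{(2)}$ satisfies our assumptions on $[-1,1]\times\{0\}$ with $\alpha=0$. Its Bregman divergence vanishes on that set, although its gradient varies there.

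## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_{\mathrm{op}}$. Logarithms are natural.

In round $t\in[T]$, agent $j\in[N]$ plays $x_{t,j}\in\mathcal X$ and then receives a differentiable loss $f_{t,j}:\mathbb R^d\to\mathbb R$. Let $u$ minimize $\sum_{t,j}f_{t,j}$ over $\mathcal X$. Define
$$\mathrm{Reg}_T(i)=\sum_{t=1}^T\sum_{j=1}^N\big(f_{t,j}(x_{t,i})-f_{t,j}(u)\big),\qquad \mathrm{Reg}_T=\max_{i\in[N]}\mathrm{Reg}_T(i).$$
The comparator loss and the gradient variation are
$$F_T=\frac1N\sum_{t=1}^T\sum_{j=1}^N f_{t,j}(u),\qquad V_T=\sum_{t=2}^T\nu_t,\qquad\text{where }\ \nu_t=\frac1N\sum_{j=1}^N\sup_{x\in\mathcal X}\|\nabla f_{t,j}(x)-\nabla f_{t-1,j}(x)\|^2.$$

The assumptions are those of the source paper, with $R,L>0$ and $G,\alpha\ge0$.

**Assumption 1.** $\mathcal X$ is a closed convex subset of the ball of radius $R$ about the origin, and $0\in\mathcal X$.

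**Assumption 2.** Each loss $f=f_{t,j}$ satisfies $\|\nabla f(x)\|\le G$ and $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\alpha2\|y-x\|^2$ whenever $x,y\in\mathcal X$.

**Assumption 3.** Each gradient $\nabla f_{t,j}$ is $L$-Lipschitz on $\mathbb R^d$.

**Assumption 4.** The mixing matrix $W$ is supported on a connected communication graph and is symmetric, stochastic and positive semidefinite. Its second-largest eigenvalue is $\sigma=1-\rho<1$.

If $\mathcal X=\{0\}$, the regret is zero and every bound below is trivial. Otherwise Assumptions 2 and 3 force $\alpha\le L$, which we assume from now on.

**Gossip Protocol.** Accelerated gossip starts from $v^{-1}=v^0$ and iterates $v^{k+1}=(1+\theta)Wv^k-\theta v^{k-1}$. Thus $B$ steps multiply the input by $P=p_B(W)$, where
$$p_{-1}=p_0=1,\qquad p_{k+1}(w)=(1+\theta)\,w\,p_k(w)-\theta\,p_{k-1}(w).$$
We always use the source paper's parameters,
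$$\theta=\frac1{1+\sqrt{1-\sigma^2}},\qquad B=\left\lceil\frac{(2+\sqrt2)\log(14\sqrt N)}{\sqrt\rho}\right\rceil.\tag{1}$$

## 3 A Unified Analysis of Decentralized Optimistic FTRL with Gradient Tracking

As in the source paper, $B$ divides $T$. The rounds form $Z=T/B$ blocks $\mathcal I_z=\{(z-1)B+1,\dots,zB\}$. For a parameter $h>0$, put
$$\phi_{z,j}=\frac1B\sum_{t\in\mathcal I_z}f_{t,j},\qquad \phi_z=\frac1N\sum_{j=1}^N\phi_{z,j},\qquad \lambda_z=z\alpha+2h.$$

**Algorithm 1 (DOFTRL-GT; Anonymous, 2027).** The states are $N\times d$ matrices $a(z),y(z),s(z)$, whose $j$-th rows belong to agent $j$. They are zero for $z\le0$. Agent $j$ plays $x_j(z)$ throughout block $z$, where
$$x_j(z)=\arg\min_{x\in\mathcal X}\Big\{\langle s_j(z-2)+2y_j(z-2),x\rangle+\frac{\lambda_z}2\|x\|^2\Big\},\qquad a_j(z)=\nabla\phi_{z,j}(x_j(z))-\alpha x_j(z).\tag{2}$$
The $B$ gossip steps of block $z+1$ compute
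$$y(z)=P\big(y(z-1)+a(z)-a(z-1)\big),\qquad s(z)=Ps(z-1)+y(z).\tag{3}$$

We set $x_j(0)=0$ and $\phi_{0,j}=0$, so that (2) also holds for $z=0$.

### 3.1 Regret Guarantees

Throughout, Assumptions 1–4 hold and the losses are nonnegative on $\mathbb R^d$. Write
$$H=G+\alpha R,\qquad K=\min\Big\{108(G^2+BV_T),\ \frac{800LF_T}B\Big\}.$$
The constants in $K$ are chosen so that the stepsize below is exactly that of the source paper. We read $R/0$ as $+\infty$.

**Theorem 1 (Convex losses).** *Let $\alpha=0$, $\eta=\min\{1/(800L),\,R/\sqrt K\}$ and $h=1/(2\eta)$. Then*
$$\mathrm{Reg}_T\le NB\big(800LR^2+2R\sqrt K\big)=\mathcal O\Big(NBR(LR+G)+NR\min\big\{B^{3/2}\sqrt{V_T},\sqrt{BLF_T}\big\}\Big).$$

**Theorem 2 (Strongly convex losses).** *Let $\alpha>0$ and $h=\alpha/2$. Then*
$$\mathrm{Reg}_T=\mathcal O\left(\frac{NBH^2}\alpha\left[\log\Big(1+\frac L\alpha\Big)+\log\Big(1+\frac1{H^2}\min\Big\{BV_T,\frac{LF_T}B\Big\}\Big)\right]\right).$$

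Theorem 1 is the source paper's Theorem 1, with the explicit constants reached in its proof. Theorem 2 implies the source paper's Theorem 2, which has the larger term $L/\alpha$ in place of $\log(1+L/\alpha)$. Both follow from one inequality.

**Theorem 3.** *For every $\alpha\ge0$, every $h>0$ and every threshold $\mu\ge800L$,*
$$\frac{\mathrm{Reg}_T}{NB}\le 2hR^2+\frac K\mu+200H^2\sum_{z\in[Z]:\ \lambda_{z-1}<\mu}\frac1{\lambda_z}.\tag{4}$$

The threshold appears only in the analysis. Without nonnegativity, all three theorems hold with $F_T$ replaced by $+\infty$.

### 3.2 Proof Sketch

Complete proofs are in Appendices A–C. Let $\delta_z$ be the root mean square of $\|a_j(z)-a_j(z-1)\|$ over the agents. Let $D_z$ be the diameter of all decisions played in blocks $z-1$ and $z$.

Unrolling (3) shows that the linear coefficient in (2) equals the exact cumulative gradient, up to a geometrically weighted sum of $\delta_z,\delta_{z-1},\dots$. Telescoping then charges block $z$ at most
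$$\frac{18\delta_z^2}{\lambda_z}+\min\Big\{\frac L2D_z^2,\frac{28H^2}{\lambda_z}\Big\}-\frac{\lambda_{z-1}}{36}D_z^2.$$
This charge never exceeds $100H^2/\lambda_z$. Once $\lambda_{z-1}\ge\mu$, its negative term lets us evaluate the gradients in $\delta_z$ at any decisions from the two blocks. Choosing one common point gives $V_T$. Choosing one agent's two decisions gives that agent's loss, and hence $F_T$.

**Convex losses.** Take $\mu=1/\eta$. The sum in (4) is then empty.

**Strongly convex losses.** Take $\mu=800L+\alpha K/H^2$. The sum in (4) is then harmonic, which gives the logarithm.

## 4 Conclusion

The four regret guarantees of DOFTRL-GT are instances of inequality (4). The network enters its proof only through the two estimates of Lemma 2. The same bounds therefore hold for any other way of computing the linear coefficient in (2) that satisfies those estimates.

## A Auxiliary Results

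### A.1 Accelerated Gossip

The source paper cites a bound of the following kind. We prove it so that the argument needs no outside results. Let $J=\mathbf 1\mathbf 1^\top/N$.

**Lemma 1.** *For every integer $n\ge1$, $\ \|P^n-J\|_{\mathrm{op}}\le 9^{-n}/\sqrt N$.*

*Proof.* We have $p_B(1)=1$, and the eigenvalues of $W$ on $\mathbf 1^\perp$ lie in $[0,\sigma]$. It therefore suffices to show that $p_B(w)^2\le1/(81N)$ for $w\in[0,\sigma]$. Fix such a $w$, write $p_k=p_k(w)$, and set
$$E_k=p_k^2-(1+\theta)w\,p_kp_{k-1}+\theta p_{k-1}^2.$$
The recurrence gives $E_{k+1}=\theta(p_k^2-p_{k+1}p_{k-1})=\theta E_k$. Hence $E_B=\theta^B(1+\theta)(1-w)$.

With $\gamma=\sqrt{1-\sigma^2}$, we have $\frac{4\theta}{(1+\theta)^2}=1-\frac{\gamma^2}{(2+\gamma)^2}\ge1-\frac{\gamma^2}4\ge\sigma\ge w$. Completing the square in $p_{B-1}$ thus gives
$$E_B\ge\Big(1-\frac{(1+\theta)^2w^2}{4\theta}\Big)p_B^2\ge(1-w)p_B^2,$$
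so $p_B^2\le2\theta^B$. Finally, $1/\theta\ge1+\sqrt\rho\ge2^{\sqrt\rho}$ and $(2+\sqrt2)\log2>2$. By (1), $\theta^B\le(14\sqrt N)^{-2}$, and therefore $p_B^2\le1/(98N)$. ∎

### A.2 The Trackers in Closed Form

Define
$$\Delta(z)=a(z)-a(z-1),\qquad \delta_z=\frac{\|\Delta(z)\|_{\mathrm F}}{\sqrt N},\qquad S_z=\frac1N\sum_{\tau\le z}\sum_{j=1}^Na_j(\tau),$$
$$\varepsilon_z=\max_{j\in[N]}\|s_j(z-2)+2y_j(z-2)-S_z\|.$$
All four quantities vanish for $z\le0$. Since $\|a_j(z)\|\le H$, we have $\delta_z\le2H$.

**Lemma 2.** *We have $\varepsilon_z\le7H$ for every $z\in[Z]$, and $\sum_{z=1}^Z\varepsilon_z^2/\lambda_z\le12\sum_{z=1}^Z\delta_z^2/\lambda_z$.*

*Proof.* Unrolling the two recursions in (3) gives
$$y(z)=\sum_{k\ge0}P^{k+1}\Delta(z-k),\qquad s(z)=\sum_{k\ge0}(k+1)P^{k+1}\Delta(z-k).$$
Summing the differences twice gives $\mathbf 1S_z^\top=\sum_{k\ge0}(k+1)J\Delta(z-k)$. Therefore
$$s(z-2)+2y(z-2)-\mathbf 1S_z^\top=-J\Delta(z)-2J\Delta(z-1)+\sum_{k\ge2}(k+1)(P^{k-1}-J)\Delta(z-k).\tag{5}$$

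Each row of $J\Delta(\tau)$ has norm at most $\delta_\tau$. By Lemma 1, each row of $(P^n-J)\Delta(\tau)$ has norm at most $9^{-n}\delta_\tau$. Hence
$$\varepsilon_z\le\sum_{k\ge0}c_k\delta_{z-k},\qquad\text{where }c_0=1\text{ and }c_k=(k+1)9^{1-k}\text{ for }k\ge1.$$
The weights sum to $c=217/64<\sqrt{12}$, so $\varepsilon_z\le2cH\le7H$. Since $\lambda_z$ is nondecreasing, Cauchy–Schwarz gives $\varepsilon_z^2/\lambda_z\le c\sum_{k=0}^{z-1}c_k\,\delta_{z-k}^2/\lambda_{z-k}$. Summing over $z$ proves the second claim. ∎

## B Proof Details for Theorem 3

Fix an agent $i$, and write
$$x_z=x_i(z),\qquad r=\frac{\mathrm{Reg}_T(i)}{NB}=\sum_{z=1}^Z\big(\phi_z(x_z)-\phi_z(u)\big).$$
For $z\in[Z]$, let
$$\mathcal C_z=\{x_j(z-1),\,x_j(z):j\in[N]\},\qquad D_z=\operatorname{diam}\mathcal C_z,\qquad b_z=\min\Big\{\frac L2D_z^2,\frac{28H^2}{\lambda_z}\Big\}.$$

**Lemma 3.** *It holds that*
$$r\le hR^2+\sum_{z=1}^Z\Gamma_z,\qquad\text{where }\ \Gamma_z=\frac{18\delta_z^2}{\lambda_z}+b_z-\frac{\lambda_{z-1}}{36}D_z^2.\tag{6}$$

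*Proof.* Let $\Psi_z(x)=\langle S_z,x\rangle+\frac{\lambda_z}2\|x\|^2$ for $0\le z\le Z$. By (2), $x_j(z)$ minimizes over $\mathcal X$ the sum of $\Psi_z$ and a linear function whose gradient has norm at most $\varepsilon_z$. This sum is $\lambda_z$-strongly convex, so for every $x\in\mathcal X$,
$$\Psi_z(x_j(z))-\Psi_z(x)\le\varepsilon_z\|x-x_j(z)\|-\frac{\lambda_z}2\|x-x_j(z)\|^2\le\frac{\varepsilon_z^2}{\lambda_z}-\frac{\lambda_z}4\|x-x_j(z)\|^2.\tag{7}$$

*Diameter.* Apply (7) with $x=x_k(z)$, and add the same inequality with $j$ and $k$ exchanged. This gives
$$\|x_j(z)-x_k(z)\|\le2\varepsilon_z/\lambda_z\qquad\text{for all }j,k\in[N].\tag{8}$$
Thus $D_z\le\|x_z-x_{z-1}\|+2\varepsilon_z/\lambda_z+2\varepsilon_{z-1}/\lambda_{z-1}$. Cauchy–Schwarz with weights $(1,2,2)$, together with $\lambda_{z-1}\le\lambda_z$, yields
$$\frac{\lambda_{z-1}}{36}D_z^2\le\frac{\lambda_{z-1}}4\|x_z-x_{z-1}\|^2+\frac{\varepsilon_z^2}{4\lambda_z}+\frac{\varepsilon_{z-1}^2}{4\lambda_{z-1}}.\tag{9}$$

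*Linearization.* Fix $j$ and let $x'=x_j(z)$. The remainder $\phi_{z,j}(x_z)-\phi_{z,j}(x')-\langle\nabla\phi_{z,j}(x'),x_z-x'\rangle$ is at most $\frac L2D_z^2$ by smoothness. It is also at most $2G\|x_z-x'\|\le28H^2/\lambda_z$, by the gradient bound, (8) and Lemma 2. So it is at most $b_z$. Applying Assumption 2 at $x'$ and $u$, we obtain
$$\begin{aligned}\phi_{z,j}(x_z)-\phi_{z,j}(u)&\le\langle a_j(z)+\alpha x',x_z-u\rangle-\frac\alpha2\|u-x'\|^2+b_z\\&\le\langle a_j(z),x_z-u\rangle+\frac\alpha2\big(\|x_z\|^2-\|u\|^2\big)+b_z.\end{aligned}\tag{10}$$
The second step adds $\frac\alpha2\|x_z-x'\|^2$. Averaged over $j$, the last line equals $(\Psi_z-\Psi_{z-1})(x_z)-(\Psi_z-\Psi_{z-1})(u)+b_z$.

*Telescoping.* Put $x_{Z+1}=u$, and recall that $\Psi_0(x_0)=0$ and $\varepsilon_0=0$. Summing over $z$, and then using (7) and (9), gives
$$\begin{aligned}r-\sum_{z=1}^Zb_z&\le\Psi_0(u)+\sum_{z=0}^Z\big(\Psi_z(x_z)-\Psi_z(x_{z+1})\big)\\&\le hR^2+\sum_{z=1}^Z\Big(\frac{\varepsilon_z^2}{\lambda_z}-\frac{\lambda_{z-1}}4\|x_z-x_{z-1}\|^2\Big)\\&\le hR^2+\sum_{z=1}^Z\Big(\frac{3\varepsilon_z^2}{2\lambda_z}-\frac{\lambda_{z-1}}{36}D_z^2\Big).\end{aligned}$$
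Lemma 2 now gives (6). ∎

**Proof of Theorem 3.** Since $\delta_z\le2H$, every block satisfies
$$\Gamma_z\le(72+28)H^2/\lambda_z=100H^2/\lambda_z.\tag{11}$$
To improve on this when $\lambda_{z-1}\ge\mu$, define for every $z\in[Z]$
$$\beta_z=\min_{x,x'\in\mathcal C_z}\frac1N\sum_{j=1}^N\|\nabla\phi_{z,j}(x)-\nabla\phi_{z-1,j}(x')\|^2.$$
For any $x,x'\in\mathcal C_z$, smoothness shows that $a_j(z)-a_j(z-1)$ lies within distance $(2L+\alpha)D_z\le3LD_z$ of $\nabla\phi_{z,j}(x)-\nabla\phi_{z-1,j}(x')$. Hence $\delta_z^2\le2\beta_z+18L^2D_z^2$. If $\lambda_{z-1}\ge\mu\ge800L$, it follows that
$$\Gamma_z\le\frac{36\beta_z}\mu+\Big(\frac{324L^2}\mu+\frac L2-\frac\mu{36}\Big)D_z^2\le\frac{36\beta_z}\mu.\tag{12}$$
Substituting (11) and (12) into (6) gives
$$r\le A+\frac{36}\mu\sum_{z=1}^Z\beta_z,\qquad\text{where }\ A=hR^2+100H^2\sum_{z\in[Z]:\ \lambda_{z-1}<\mu}\frac1{\lambda_z}.\tag{13}$$
It remains to choose the points $x,x'$ in $\beta_z$.

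*Gradient variation.* Take $x=x'=x_z$. Then $\beta_1\le G^2$. For $z\ge2$,
$$\nabla\phi_{z,j}-\nabla\phi_{z-1,j}=\frac1B\sum_{t\in\mathcal I_z}\ \sum_{\tau=t-B+1}^{t}\big(\nabla f_{\tau,j}-\nabla f_{\tau-1,j}\big).$$
The double sum has $B^2$ terms, so Cauchy–Schwarz gives $\beta_z\le\sum_{t\in\mathcal I_z}\sum_{\tau=t-B+1}^t\nu_\tau$. Across all blocks, each $\tau$ occurs for at most $B$ values of $t$. Therefore
$$\sum_{z=1}^Z\beta_z\le G^2+BV_T,\tag{14}$$
and (13) gives $r\le A+36(G^2+BV_T)/\mu$.

*Small loss.* Take $x=x_z$ and $x'=x_{z-1}$. Any nonnegative $L$-smooth function $f$ on $\mathbb R^d$ satisfies $\|\nabla f\|^2\le2Lf$, because
$$0\le f\big(v-\nabla f(v)/L\big)\le f(v)-\frac{\|\nabla f(v)\|^2}{2L}\qquad\text{for all }v\in\mathbb R^d.$$
Applied to the block losses, this gives $\beta_z\le4L\big(\phi_z(x_z)+\phi_{z-1}(x_{z-1})\big)$. Hence
$$\sum_{z=1}^Z\beta_z\le8L\sum_{z=1}^Z\phi_z(x_z)=8L\Big(\frac{F_T}B+r\Big).$$
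We may assume $r\ge0$, since the right side of (4) is nonnegative. As $288L/\mu\le1/2$, inequality (13) gives $r\le2A+576LF_T/(B\mu)$.

The two bounds together give $r\le2A+K/\mu$. Since $i$ was arbitrary, this is (4). ∎

## C Proof Details for Theorems 1 and 2

**Proof of Theorem 1.** Here $\lambda_z=2h=1/\eta=\max\{800L,\sqrt K/R\}$ for every $z$. With $\mu=1/\eta$, the sum in (4) is empty, so
$$\frac{\mathrm{Reg}_T}{NB}\le\frac{R^2}\eta+\eta K\le800LR^2+2R\sqrt K.$$
The asymptotic form follows from $\sqrt K\le\sqrt{108}\,G+\sqrt{800}\,\min\{\sqrt{BV_T},\sqrt{LF_T/B}\}$. ∎

**Proof of Theorem 2.** Here $\lambda_z=\alpha(z+1)$, so the sum in (4) is at most
$$\sum_{1\le z<\mu/\alpha}\frac1{\alpha(z+1)}\le\frac1\alpha\log\Big(1+\frac\mu\alpha\Big).$$
Take $\mu=800L+\alpha K/H^2$. Both $2hR^2=\alpha R^2$ and $K/\mu$ are at most $H^2/\alpha$. Therefore
$$\frac{\mathrm{Reg}_T}{NB}\le\frac{H^2}\alpha\Big[2+200\log\Big(1+\frac{800L}\alpha+\frac K{H^2}\Big)\Big].$$
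Let $M=\min\{BV_T,LF_T/B\}$. Since $K\le108H^2+800M$, the argument of the logarithm is at most $800(1+L/\alpha)(1+M/H^2)$. The additive constants are absorbed because $\log(1+L/\alpha)\ge\log2$. ∎
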